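# A Short Proof of EM Convergence for Bundle Sales Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* Chen et al. (2022) use the EM algorithm to estimate Gaussian product valuations from bundle purchases. Their main theorem states that the population iteration for the mean converges locally at rate $1-\epsilon/2$, where $\epsilon$ measures how informative the purchases are. We give a simpler proof and correct the statement. *Methodology/results:* An EM step adds to the current estimate the conditional mean valuation of each option, weighted by the gap between its observed and predicted market shares. This identity and one differentiation of the shares prove convergence under the same assumption, at every rate above $1-\epsilon$. The bound holds in the Mahalanobis norm, and in the Euclidean norm with a factor $\sqrt\kappa$, where $\kappa$ is the condition number of the covariance matrix. A factor of this order is unavoidable: the Euclidean inequality as originally printed fails even for two products. *Managerial implications:* Estimation error should be judged relative to the dispersion of valuations. Measured in dollars, it can grow during a step of a convergent run.

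## 1. Introduction

A retailer that sells bundles sees which option each customer takes, but not what the customer would have paid for each product. Chen et al. (2022) observe that a purchase confines the valuation vector to a polyhedron, and they fit a Gaussian distribution to such data by the expectation–maximization (EM) algorithm. Their Theorem 1 says that, with known covariance and unlimited data, iterates started near the true mean approach it geometrically.

Their proof has three parts. A first lemma establishes strong concavity of the EM objective. A second establishes first-order stability by differentiating the means of truncated Gaussians and decomposing the resulting covariance matrices. A general theorem of Balakrishnan et al. (2017) then combines the two.

This paper makes two contributions.

- We prove local convergence without any of these three parts (Theorem 1). We write the EM step in terms of errors in market shares. These errors vanish at the true mean, so the truncated means that multiply them need only be continuous. The proof uses the law of total expectation, dominated convergence and Jensen's inequality.
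- We show that the original statement needs a correction, because an EM step can increase the Euclidean error arbitrarily close to the true mean (Example 1). Theorem 1 keeps the original hypotheses and improves the rate, but it uses the Mahalanobis norm or a constant factor. We also prove the printed inequality verbatim whenever the original argument applies, and in every instance after an explicit number of iterations (Proposition 1).

## 2. Literature Review

The closest work is Chen et al. (2022). The model, Assumption 1, the whitening transformation and the bound $B\preceq \mathrm{Id}$ used below all come from that paper.

The local analysis of EM by linearization is classical. Sundberg (1976) studies the iteration for incomplete data from exponential families, including grouped normal samples. Dempster et al. (1977) express the Jacobian of the EM map through second derivatives, as the fraction of missing information. The matrix $\mathrm{Id}-B$ below is an instance of their formula, and we claim no novelty for this rate. Kunstner et al. (2021) write the EM step for exponential families in terms of the likelihood gradient and stress that Euclidean analyses depend on the parametrization. Daskalakis et al. (2017) measure the progress of EM for Gaussian mixtures in the Mahalanobis norm.

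Our identity is this gradient form of the step, with the multinomial score in its familiar "observed minus expected" form. The cancellation it exploits is the one behind the equality of the two standard expressions for Fisher information. Our contribution is to use it to reach the convergence bound without computing a Hessian or a conditional covariance.

A related stream studies Gaussian mean estimation from coarse data. For convex partitions, Fotakis et al. (2021) obtain sample-efficient estimators from the concavity of the log-likelihood. Kalavasis et al. (2026) characterize identifiability and give a polynomial-time algorithm. Our argument does not need convex regions, and none of the results cited in this section is used in our proofs.

## 3. Bundle Sales Data and Estimation

### 3.1. The Model

There are $I$ products. A customer has valuation vector $V\sim\mathcal N(\mu^*,\Sigma)$, where $\Sigma$ is known and positive definite. She values a bundle at the sum of its products' valuations and takes the option with the largest surplus, possibly buying nothing. All customers face the same menu.

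Her choice therefore reveals which region of a finite partition $\mathcal P_1,\dots,\mathcal P_P$ of $\mathbb R^I$ contains $V$. We discard regions of volume zero. The regions are polyhedra, but we use only their measurability.

We write $\mathbb P_\mu$, $\mathbb E_\mu$ and $f(\cdot\mid\mu)$ for probability, expectation and density under $\mathcal N(\mu,\Sigma)$. The Mahalanobis norm and the condition number are
$$
\|x\|_\Sigma\triangleq\|\Sigma^{-1/2}x\|_2,\qquad \kappa\triangleq\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma).
$$
For matrices, $\|\cdot\|_2$ is the spectral norm. The Euclidean ball of radius $r$ around $\mu^*$ is $\mathbb B(r;\mu^*)$.

### 3.2. The EM Algorithm

The population EM iteration is $\mu^{(t+1)}=M(\mu^{(t)})$, where $M(\mu)$ maximizes over $\mu'$ the function
$$
Q(\mu'\mid\mu)\triangleq\sum_{\rho=1}^P\mathbb P_{\mu^*}(\mathcal P_\rho)\;\mathbb E_\mu\big[\log f(V\mid\mu')\,\big|\,V\in\mathcal P_\rho\big].
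$$
Let $V'\triangleq\Sigma^{-1/2}(V-\mu^*)$ be the whitened valuation, and let $\mathcal P'_\rho\triangleq\Sigma^{-1/2}(\mathcal P_\rho-\mu^*)$. Let $\mathcal P'$ denote the whitened region that contains $V'$. The information carried by a choice is summarized by the matrix
$$
B\triangleq\mathrm{Var}_{\mu^*}\big(\mathbb E_{\mu^*}[V'\mid\mathcal P']\big).
$$

## 4. Theoretical Properties

We first state the convergence theorem and then compare it with the original Euclidean statement.

### 4.1. Convergence of the EM Algorithm

The only assumption is that of Chen et al. (2022).

**Assumption 1.** $\lambda_{\min}(B)\ge\epsilon$ for some $\epsilon>0$.

In words, the customer's choice explains at least a fraction $\epsilon$ of the variance of every linear combination of her valuations. In particular, $\epsilon\le1$.

**Theorem 1 (Local convergence).** *Let Assumption 1 hold and fix $q\in(1-\epsilon,1)$, for instance $q=1-\epsilon/2$. There is $r>0$ such that, for all $\mu^{(0)}\in\mathbb B(r;\mu^*)$ and all $t\ge0$,*
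$$
\|\mu^{(t)}-\mu^*\|_\Sigma\le q^t\,\|\mu^{(0)}-\mu^*\|_\Sigma
\qquad\text{and}\qquad
\|\mu^{(t)}-\mu^*\|_2\le\sqrt\kappa\,q^t\,\|\mu^{(0)}-\mu^*\|_2 .
$$

The idea is that $M(\mu)$ and $\mu$ are averages of the same conditional means. The first uses the observed market shares as weights, and the second uses the shares predicted by $\mu$. Hence
$$
M(\mu)-\mu=\sum_{\rho=1}^P\big(\mathbb P_{\mu^*}(\mathcal P_\rho)-\mathbb P_\mu(\mathcal P_\rho)\big)\,\mathbb E_\mu[V\mid V\in\mathcal P_\rho].
$$
Expanding the shares shows that, to first order, a step multiplies the whitened error by $\mathrm{Id}-B$. This matrix is symmetric, with eigenvalues in $[0,1-\epsilon]$. Appendix A.1 gives the complete proof.

### 4.2. Convergence in the Euclidean Norm

Theorem 1 of Chen et al. (2022) asserts that, under Assumption 1 and for all $\mu^{(0)}$ near $\mu^*$,
$$
\|\mu^{(t)}-\mu^*\|_2\le(1-\epsilon/2)^t\,\|\mu^{(0)}-\mu^*\|_2. \tag{1}
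$$
Their lemmas give a concavity constant $\lambda=1/\lambda_{\max}(\Sigma)$ and a stability constant $\gamma=(1-\epsilon/2)/\lambda_{\min}(\Sigma)$. The theorem they invoke requires $\gamma<\lambda$ and yields the contraction factor $\gamma/\lambda$. But
$$
\gamma/\lambda=\kappa\,(1-\epsilon/2),
$$
which equals $1-\epsilon/2$ only when $\kappa=1$, and which can exceed one. The next example shows that no other argument can close this gap.

**Example 1.** Two products are priced at their mean valuations, and the pair is offered without a discount. The regions are then the four quadrants around $\mu^*$. For $a\ge1$, let
$$
\Sigma=\begin{pmatrix}a^2&a/2\\a/2&1\end{pmatrix}.
$$
Appendix A.2 shows that Assumption 1 holds with $\epsilon=3/(2\pi)$ for every $a$. It also shows that the starting point $\mu^{(0)}=\mu^*+(0,\eta)^\top$ gives
$$
\lim_{\eta\to0}\frac{\|\mu^{(1)}-\mu^*\|_2}{\|\mu^{(0)}-\mu^*\|_2}\;\ge\;\frac{3a}{8\pi}\;\ge\;\frac{\sqrt\kappa}{20}. \tag{2}
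$$
For $a=10$ the limit exceeds $1.19$. Thus (1) fails in every neighborhood of $\mu^*$, for every admissible $\epsilon$. Letting $a\to\infty$ shows that the factor $\sqrt\kappa$ in Theorem 1 is optimal up to an absolute constant.

Whether (1) holds is governed by the matrix
$$
K\triangleq\Sigma^{1/2}(\mathrm{Id}-B)\Sigma^{-1/2}.
$$

**Proposition 1 (The Euclidean inequality).** *Let Assumption 1 hold.*

1. *If $\|K\|_2<1-\epsilon/2$, then (1) holds for all $t\ge0$ and all $\mu^{(0)}$ in some ball around $\mu^*$. This is the case whenever $\gamma<\lambda$, and whenever $\Sigma$ commutes with $B$.*
2. *If $\|K\|_2>1-\epsilon/2$, then (1) fails at $t=1$ for some starting points arbitrarily close to $\mu^*$.*
3. *In all cases, (1) holds for all $t\ge(2/\epsilon)\log\kappa$ and all $\mu^{(0)}$ in some ball around $\mu^*$.*

Part 1 therefore covers every instance in which the printed statement is true, except possibly on the boundary $\|K\|_2=1-\epsilon/2$, which we do not decide. The proof is in Appendix A.2.

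## 5. Conclusion

Local convergence of EM for bundle sales data follows from comparing observed and predicted market shares. The contraction takes place in the Mahalanobis norm. Passing to the Euclidean norm preserves the rate at the cost of a factor $\sqrt\kappa$, whose order cannot be improved. Like the original theorem, these results concern the population iteration with known covariance, and they do not address sampling or Monte Carlo error.

## References

Balakrishnan S, Wainwright MJ, Yu B (2017) Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics* 45(1):77–120.

Chen N, Farajollahzadeh S, Jin Q, Shen F, Wang G (2022) Learning customer preferences from bundle sales data. arXiv:2209.04942. Statements and numbering refer to the revised version with this title.

Daskalakis C, Tzamos C, Zampetakis M (2017) Ten steps of EM suffice for mixtures of two Gaussians. *Conference on Learning Theory*. arXiv:1609.00368.

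Dempster AP, Laird NM, Rubin DB (1977) Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B* 39(1):1–38.

Fotakis D, Kalavasis A, Kontonis V, Tzamos C (2021) Efficient algorithms for learning from coarse labels. *Conference on Learning Theory*. arXiv:2108.09805.

Kalavasis A, Mehrotra A, Zampetakis M, Zhou F, Zhu Z (2026) Mean estimation from coarse data: Characterizations and efficient algorithms. arXiv:2602.23341.

Kunstner F, Kumar R, Schmidt M (2021) Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *International Conference on Artificial Intelligence and Statistics*. arXiv:2011.01170.

Sundberg R (1976) An iterative method for solution of the likelihood equations for incomplete data from exponential families. *Communications in Statistics – Simulation and Computation* 5(1):55–64.

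## Appendix A. Proofs

### A.1. EM Convergence

**Proof of Theorem 1.** Let $h=\Sigma^{-1/2}(\mu-\mu^*)$ and $h^+=\Sigma^{-1/2}(M(\mu)-\mu^*)$ be the whitened errors before and after a step. Under $\mathbb P_\mu$, the vector $V'$ has density $\varphi(z-h)$, where $\varphi$ is the standard normal density on $\mathbb R^I$. The share and the conditional mean of region $\rho$ are
$$
s_\rho(h)=\int_{\mathcal P'_\rho}\varphi(z-h)\,dz>0,\qquad
m_\rho(h)=\frac1{s_\rho(h)}\int_{\mathcal P'_\rho}z\,\varphi(z-h)\,dz .
$$
Since $\mathbb E_{\mu^*}[V']=0$, we have $B=\sum_\rho s_\rho(0)\,m_\rho(0)\,m_\rho(0)^\top$.

*Step 1: the identity.* Up to a constant, $\log f(V\mid\mu')$ equals $-\frac12\|V-\mu'\|_\Sigma^2$, and a mean squared distance is uniquely minimized at the mean. Hence $h^+=\sum_\rho s_\rho(0)\,m_\rho(h)$. The law of total expectation gives $h=\sum_\rho s_\rho(h)\,m_\rho(h)$. Subtracting,
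$$
h^+=h-\sum_\rho\big(s_\rho(h)-s_\rho(0)\big)\,m_\rho(h). \tag{A.1}
$$

*Step 2: expansion of the shares.* For $\|h\|_2\le1$, both $z\,\varphi(z-h)$ and $\nabla_h\varphi(z-h)=(z-h)\varphi(z-h)$ are bounded in norm by the integrable function $(1+\|z\|_2)e^{\|z\|_2}\varphi(z)$. By dominated convergence, $s_\rho$ is differentiable at $0$ with $\nabla s_\rho(0)=s_\rho(0)\,m_\rho(0)$, and $m_\rho$ is continuous at $0$. So (A.1) becomes
$$
h^+=h-\sum_\rho s_\rho(0)\big(m_\rho(0)^\top h\big)\,m_\rho(0)+o(\|h\|_2)=(\mathrm{Id}-B)h+o(\|h\|_2). \tag{A.2}
$$

*Step 3: contraction.* For every unit vector $u$, Assumption 1 and Jensen's inequality give
$$
\epsilon\le u^\top Bu=\mathbb E_{\mu^*}\Big[\big(\mathbb E_{\mu^*}[u^\top V'\mid\mathcal P']\big)^2\Big]\le\mathbb E_{\mu^*}\big[(u^\top V')^2\big]=1 .
$$
As $B$ is symmetric, $\|\mathrm{Id}-B\|_2\le1-\epsilon<q$. By (A.2), there is $\delta>0$ such that $\|h^+\|_2\le q\|h\|_2$ whenever $\|h\|_2\le\delta$. Since $q<1$, the iterates never leave this ball, and induction gives the first bound with $r=\delta\sqrt{\lambda_{\min}(\Sigma)}$. The second bound follows from
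$$
\sqrt{\lambda_{\min}(\Sigma)}\,\|x\|_\Sigma\le\|x\|_2\le\sqrt{\lambda_{\max}(\Sigma)}\,\|x\|_\Sigma .\qquad\blacksquare
$$

### A.2. Proofs for Section 4.2: The Euclidean Norm

In the original coordinates, (A.2) reads
$$
M(\mu)-\mu^*=K(\mu-\mu^*)+o(\|\mu-\mu^*\|_2). \tag{A.3}
$$

**Verification of Example 1.** Write $V-\mu^*=DX$, where
$$
D=\mathrm{diag}(a,1),\qquad X\sim\mathcal N(0,R),\qquad R=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.
$$
The customer's choice reveals the signs of $X_1$ and $X_2$. These variables can be realized as the projections of a standard planar Gaussian on two unit vectors at angle $\pi/3$. Each of the two quadrants with equal signs then corresponds to a sector of angle $2\pi/3$ and has probability $1/3$. Each of the other two has probability $1/6$.

Let $u=(1,1)^\top$ and $w=(1,-1)^\top$. The law of $X$ is invariant under negation and under exchange of coordinates. The conditional means of $X$ on the quadrants $(+,+)$, $(-,-)$, $(+,-)$, $(-,+)$ are therefore $\alpha u$, $-\alpha u$, $\beta w$, $-\beta w$ for some scalars $\alpha,\beta$. Using $\mathbb E|X_1|=\sqrt{2/\pi}$ and $\mathbb E[X_2\mid X_1]=X_1/2$, we get
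$$
\tfrac23\alpha u+\tfrac13\beta w=\mathbb E[X\,\mathrm{sign}(X_1)]=\sqrt{2/\pi}\,\big(1,\tfrac12\big)^\top .
$$
Thus $\alpha=\frac98\sqrt{2/\pi}$ and $\beta=\frac34\sqrt{2/\pi}$, and
$$
C\triangleq\mathrm{Var}\big(\mathbb E[X\mid\mathcal P']\big)=\tfrac23\alpha^2uu^\top+\tfrac13\beta^2ww^\top=\frac{27}{16\pi}uu^\top+\frac{3}{8\pi}ww^\top .
$$
Now $\Sigma=DRD$ and $B=\Sigma^{-1/2}DCD\,\Sigma^{-1/2}$. Since $R^{-1}u=\frac23u$ and $R^{-1}w=2w$,
$$
\mathrm{Id}-K=\Sigma^{1/2}B\,\Sigma^{-1/2}=DCR^{-1}D^{-1}=\frac1{8\pi}\begin{pmatrix}15&3a\\3/a&15\end{pmatrix}.
$$
This matrix is similar to $B$ and has eigenvalues $9/(4\pi)$ and $3/(2\pi)$. Hence Assumption 1 holds with $\epsilon=3/(2\pi)$.

The first coordinate of $K(0,1)^\top$ is $-3a/(8\pi)$, so (A.3) gives the first inequality in (2). For the second, note that
$$
\sqrt\kappa\le\frac{\mathrm{tr}\,\Sigma}{\sqrt{\det\Sigma}}=\frac{2(a^2+1)}{\sqrt3\,a}\le\frac{4a}{\sqrt3}
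\qquad\text{and}\qquad
\frac{3\sqrt3}{32\pi}>\frac1{20}.\qquad\blacksquare
$$

**Proof of Proposition 1.** *Part 1.* If $\|K\|_2<1-\epsilon/2$, then (A.3) gives $\|M(\mu)-\mu^*\|_2\le(1-\epsilon/2)\|\mu-\mu^*\|_2$ on a small ball around $\mu^*$, and (1) follows by induction. If $\gamma<\lambda$, that is, $\kappa(1-\epsilon/2)<1$, then
$$
\|K\|_2\le\sqrt\kappa\,(1-\epsilon)\le\kappa\,(1-\epsilon/2)^2<1-\epsilon/2 .
$$
If $\Sigma$ commutes with $B$, then so does $\Sigma^{1/2}$, and $\|K\|_2=\|\mathrm{Id}-B\|_2\le1-\epsilon$.

*Part 2.* Choose a unit vector $x$ with $\|Kx\|_2=\|K\|_2$, and let $\mu^{(0)}=\mu^*+\eta x$. By (A.3), the ratio $\|\mu^{(1)}-\mu^*\|_2/\|\mu^{(0)}-\mu^*\|_2$ tends to $\|K\|_2>1-\epsilon/2$ as $\eta\to0$.

*Part 3.* Apply Theorem 1 with $q=(1-\epsilon/2)(1-\epsilon/4)$, which lies in $(1-\epsilon,1)$. For $t\ge(2/\epsilon)\log\kappa$ we have $\sqrt\kappa\,(1-\epsilon/4)^t\le\sqrt\kappa\,e^{-\epsilon t/4}\le1$, so $\sqrt\kappa\,q^t\le(1-\epsilon/2)^t$. $\blacksquare$
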